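# Hashing Is the Optimal Linear Embedding under a Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which $d$-dimensional affine subspace of the search box contains the best point when the objective is drawn from a Gaussian process prior and has many more than $d$ relevant dimensions. For a class of kernels that includes the squared exponential and all Matérn kernels, we prove that no subspace has an expected maximum above $\mathcal P\sqrt d$, where $\mathcal P$ depends only on the radial profile of the kernel. The count-sketch embedding of HeSBO attains this bound as $d$ grows, without knowing which coordinates are relevant. For differentiable kernels we also prove the converse: every nearly optimal subspace is close to a balanced hashing subspace. In particular, a low-dimensional Gaussian embedding restricted to the box attains a vanishing fraction of the optimal value.

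## 1. Introduction

Bayesian optimization (BO) maximizes an expensive black-box function with the help of a Gaussian process (GP) model. A popular way to apply it to a large number $D$ of parameters is to restrict the search to a subspace of small dimension $d$. The HeSBO method of Munteanu et al. (2019) chooses this subspace by hashing. It ties the coordinates together in $d$ buckets, up to random signs, so that the low-dimensional box is mapped into the high-dimensional one.

The analysis of HeSBO supposes that the objective has an active subspace of dimension $d_e$ well below $d$. Its experiments also show good performance when this assumption fails, namely on the Styblinski-Tang function, which depends on all coordinates, and on Hartmann-6 with $d<6$. In this regime an embedding cannot be expected to contain a global optimizer, so the probability that it does is no guide to choosing one. This suggests a different question.

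*If the objective is drawn from the GP prior, which $d$-dimensional subspace of the box contains the best point?*

We show that, asymptotically in $d$, the answer is the hashing subspace. Our contributions are:

1. A sharp upper bound. For all $D$ and $d$, the expected maximum over any $d$-dimensional affine section of the box is at most $\mathcal P\sqrt d$.

2. Optimality of HeSBO. Pairwise independent hashing attains $(1-o(1))\mathcal P\sqrt d$ when $1\ll d\ll d_e$. Knowing the active coordinates and their length scales would not lead to a better subspace. The result extends to unknown, randomly oriented active subspaces.

3. Uniqueness. For differentiable kernels, a subspace that nearly attains the bound is nearly a balanced hashing subspace.

4. A separation from Gaussian embeddings. For the same kernels, their feasible part attains only $o(\sqrt d)$ when $1\ll d\ll D$.

**Related Work.** Wang et al. (2016) introduced Gaussian embeddings to BO and clipped infeasible points to the box. Letham et al. (2020) and Cartis et al. (2020) instead intersect the subspace with the box, which keeps a stationary GP stationary. This is the class of embeddings that we study. For axis-aligned active subspaces with $d_e\le d$, Letham et al. computed the probability that HeSBO contains an optimizer and found by simulation that dense matrices do better. Papenmeier et al. (2022) proved that balanced hashing maximizes the worst-case version of this probability among matrices with one nonzero entry per input coordinate. We treat the complementary regime and compare with all affine subspaces.

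The closest earlier results are in convex geometry. Ball (1989) used the Brascamp–Lieb inequality to show that, when $d$ divides $D$, balanced hashing subspaces cut out the central sections of the cube of largest volume. Analogous inequalities hold for the mean width and the Wills functional (Schechtman & Schmuckenschläger, 1995; Alonso-Gutiérrez et al., 2019; Alonso-Gutiérrez & Brazitikos, 2020). The mean width inequality answers our question for the linear kernel. For nonlinear kernels, the expected maximum is not given by any of these functionals.

We control it with tools from spin glass theory: the interpolation of Guerra (2003) in the form of Aizenman et al. (2003), the superadditivity argument of Guerra & Toninelli (2002), and Panchenko's (2005) extension of Talagrand's (2006) proof of the Parisi formula. Fyodorov & Sommers (2007) and Klimovsky (2012) applied such ideas to isotropic fields. Klimovsky proved a Guerra-type bound on product spaces and announced the matching lower bound. We use the control representation of Auffinger & Chen (2015), with the proof of Jagannath & Tobasco (2016). Rewriting the Parisi formula as a supremum over martingales is an idea of Mourrat (2023); see Chen et al. (2026) for ground states. Our Lemma 7 is modeled on Lehec's (2014) Brownian proof of the Brascamp–Lieb inequality.

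**Outline.** Sect. 2 states the results and proves that hashing is optimal. Sect. 3 proves uniqueness and compares hashing with other embeddings. Sect. 4 concludes.

## 2. The Value of an Embedded Subspace

Sect. 2.1 gives the model and the main theorems, and Sect. 2.2 introduces the variational problem behind them. Sect. 2.3 proves optimality for smooth kernels. Sect. 2.4 extends it to the whole class.

### 2.1. The Model and the Main Results

Let $\mathcal X=[-1,1]^D$. Fix weights $w_i\ge0$ with $\sum_i w_i=1$ and put $\|x\|_w^2=\sum_i w_ix_i^2$. We write $|\cdot|$ for the Euclidean norm. The objective $f$ is a centered GP with kernel

$$K(x,x')=\kappa\left(\tfrac12\|x-x'\|_w^2\right),\qquad \kappa(u)=\int e^{-su}\,\nu(ds),\tag{1}$$

where $\nu$ is a finite nonzero measure on $(0,\infty)$. By Schoenberg (1938), these are the continuous radial kernels that are valid in every dimension and vanish at infinity. We assume throughout that $\kappa(0)-\kappa(u)=O(u^\eta)$ for some $\eta>0$. This covers the squared exponential, rational quadratic and all Matérn kernels. We call the kernel *differentiable* if

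$$b:=-\kappa'(0)<\infty .$$

This holds for the first two families and for Matérn kernels of smoothness greater than one.

Length scales $l_i$ correspond to $w_i\propto l_i^{-2}$, with the common factor absorbed into $\kappa$. For equal weights, fixing $\kappa$ as $D$ grows gives the $\sqrt D$ scaling of length scales advocated by Hvarfner et al. (2024). Define $d_{\rm eff}=1/\sum_i w_i^2$. If $d_e$ coordinates are equally relevant and the others are inactive, then $d_{\rm eff}=d_e$.

**Definition 1.** *The value of an affine subspace $L$ that meets $\mathcal X$ is $\operatorname{val}(L)=\mathbb E\max_{x\in L\cap\mathcal X}f(x)$. We write $M_n$ for the value of the whole space when $D=n$ and all weights are equal.*

A hashing matrix $S$ is given by maps $h:[D]\to[d]$ and $\sigma:[D]\to\{-1,1\}$ through $(S^\top y)_i=\sigma(i)y_{h(i)}$. Let $L_S$ be the range of $S^\top$. Then $L_S\cap\mathcal X=S^\top[-1,1]^d$ is the set searched by HeSBO, and

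$$\|S^\top y\|_w^2=\frac1d\sum_{j=1}^d\mu_jy_j^2,\qquad \mu_j=d\sum_{i:h(i)=j}w_i .\tag{2}$$

We call $S$ *balanced* if all loads $\mu_j$ equal one. In this case $\operatorname{val}(L_S)=M_d$.

**Theorem 2.** *The limit $\mathcal P=\lim_{n\to\infty}M_n/\sqrt n$ exists and lies in $(0,\infty)$. Moreover:*

1. *For all $D$, $w$ and $d$, every affine subspace $L$ of dimension at most $d$ satisfies $\operatorname{val}(L)\le\mathcal P\sqrt d$.*
2. *Let $h$ be uniform and pairwise independent, and let $\sigma$ be arbitrary. If $d\to\infty$ and $d/d_{\rm eff}\to0$, then $\mathbb E_h\operatorname{val}(L_S)=(1-o(1))\,\mathcal P\sqrt d$.*

Thus balanced hashing is asymptotically optimal whatever the ratio $D/d$. For equal weights, the best embedding captures asymptotically the fraction $\sqrt{d/D}$ of the global maximum. Each maximum has variance at most $\kappa(0)$, so these expectations also describe typical objectives.

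For the converse, let $P_L$ be the projection onto the direction space of $L$ that is orthogonal with respect to $\|\cdot\|_w$. Then $\operatorname{tr}(P_LP_{L_S})$ is the sum of the squared cosines of the principal angles between $L$ and $L_S$.

**Theorem 3.** *Let the kernel be differentiable. For every $\varepsilon\in(0,1)$ there is a $\delta>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. If all weights are positive, $\dim L=d$, and $\operatorname{val}(L)\ge(\mathcal P-\delta)\sqrt d$, then some hashing matrix $S$ with $d$ buckets satisfies*

$$\operatorname{tr}(P_LP_{L_S})\ge(1-\varepsilon)d\qquad\text{and}\qquad\sum_{j=1}^d(\sqrt{\mu_j}-1)^2\le\varepsilon d .$$

### 2.2. Motivation for the Variational Problem

We first describe a section of the box in its own coordinates. Deleting coordinates of weight zero does not increase the dimension of $L$ or decrease its value. For upper bounds we may therefore suppose that all weights are positive and $\dim L=d\geq1$.

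Let $\Omega=\operatorname{diag}(\sqrt{dw_i})$ and write $\Omega L=\{p+Uy:y\in\mathbb R^d\}$, where $U$ has orthonormal columns. Write the $i$-th row of $U$ as $\sqrt{c_i}\,v_i^\top$ with $|v_i|=1$. Then

$$\sum_ic_iv_iv_i^\top=I_d,\qquad\sum_ic_i=d .\tag{3}$$

The set $L\cap\mathcal X$ corresponds to the compact convex set

$$T_L=\{y\in\mathbb R^d:\ |p_i+\sqrt{c_i}\langle v_i,y\rangle|\le\sqrt{dw_i}\ \text{ for all }i\}.$$

Let $H_n$ be the centered GP on $\mathbb R^n$ with covariance $n\kappa(|x-x'|^2/(2n))$. Then

$$\operatorname{val}(L)=d^{-1/2}\,\mathbb E\max_{T_L}H_d .$$

Two numbers measure how far $L$ is from a balanced hashing subspace:

$$a(L)=\sum_i\sqrt{w_ic_i/d},\qquad \rho(L)=\frac1d\sum_{i,j}c_ic_j\langle v_i,v_j\rangle^4 .$$

Both lie in $(0,1]$, by Cauchy–Schwarz and (3). The first equals one when $c_i=dw_i$ for all $i$. The second equals one when any two rows of $U$ are parallel or orthogonal.

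We will bound the value in terms of these two numbers. Assume $b<\infty$. The function $-\kappa'$ decreases strictly from $b$ to $0$. Let $u_t$, for $0<t\le b$, be its inverse, and put

$$\chi(t)=\sup_{u\ge0}\,[\kappa(0)-\kappa(u)-tu]=\int_t^bu_s\,ds,\qquad0\le t\le b .\tag{4}$$

This function is continuous and decreases strictly from $\kappa(0)$ to $0$.

Let $(B_t)_{0\le t\le b}$ be a standard Brownian motion, whose dimension will be clear from the context. Let $\mathbb E_t$ denote conditional expectation given its path up to time $t$. For a square-integrable functional $X$ of the path, define

$$\Delta_t(X)=\mathbb E|X-\mathbb E_tX|^2,\qquad A_t(X)=\int_t^b\Delta_s(X)\,ds .$$

Both are convex and continuous on $L^2$. Split $X=X^{\rm lin}+X^{\rm nl}$, where $X^{\rm lin}$ is the projection onto the Wiener chaoses of order at most one. Chaos projections commute with $\mathbb E_t$, so $\Delta_t(X)=\Delta_t(X^{\rm lin})+\Delta_t(X^{\rm nl})$.

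**Definition 4.** *For $a>0$ and $\rho\in(0,1]$, let $\mathcal V(a,\rho)$ be the maximum of $\mathbb E[B_bF]$ over functionals $F$ of a one-dimensional Brownian motion such that $|F|\le a$ and*

$$A_t(F)+(\rho^{-1}-1)\,A_t(F^{\rm nl})\le\chi(t)\qquad\text{for all }t\in[0,b].\tag{5}$$

The feasible set is convex, closed and bounded in $L^2$, so the maximum is attained. It is nondecreasing in $a$ and $\rho$. We will show that $\operatorname{val}(L)\le\sqrt d\,\mathcal V(a(L),\rho(L))$ and that $\mathcal V(1,1)=\mathcal P$. The box forces $F$ to be bounded and hence nonlinear. By (5), nonlinearity is cheapest when $\rho=1$, which is where the hashing structure comes from.

### 2.3. Theoretical Foundation for Optimality

Throughout this subsection the kernel is differentiable. Let $\Gamma$ be the convex cone generated by the functions $\mathbf 1_{(t,b]}$ with $0\le t<b$. An element $\gamma\in\Gamma$ is described by times $0\le t_0<\dots<t_r=b$ and exponents $0<m_1<\dots<m_r$. It vanishes on $[0,t_0]$ and equals $m_l$ on $(t_{l-1},t_l]$. Put

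$$\Lambda=\Lambda(\gamma)=\int_0^b\gamma(t)\,dt,\qquad\Theta(\gamma)=\frac12\int_0^b\gamma(t)u_t\,dt .$$

For a Lipschitz function $G$ on $\mathbb R^n$, define $\mathcal C_\gamma G$ by the recursion

$$G_r=G,\qquad G_{l-1}(z)=\frac1{m_l}\log\mathbb E\,e^{m_lG_l(z+B_{t_l}-B_{t_{l-1}})},\qquad\mathcal C_\gamma G=\mathbb E\,G_0(B_{t_0}).\tag{6}$$

For a compact set $T\subset\mathbb R^n$, let $W_\gamma(T)=\mathcal C_\gamma G$ with $G(z)=\max_{x\in T}\,[\langle z,x\rangle-\frac\Lambda2|x|^2]$. This functional is monotone in $T$, and $W_\gamma(T^k)=kW_\gamma(T)$.

**Lemma 5.** *With the supremum taken over bounded progressively measurable processes $Z$,*

$$\mathcal C_\gamma G=\sup_Z\ \mathbb E\left[G\Big(B_b+\int_0^b\gamma(t)Z_t\,dt\Big)-\frac12\int_0^b\gamma(t)|Z_t|^2dt\right].\tag{7}$$

*With the supremum taken over $T$-valued functionals $X$,*

$$W_\gamma(T)=\sup_X\left[\mathbb E\langle B_b,X\rangle-\frac12\int_0^b\gamma(t)\Delta_t(X)\,dt\right].\tag{8}$$

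*In particular, $W_\gamma(T)$ is nonnegative and invariant under translations of $T$.*

*Proof.* Both sides of (7) are continuous under uniform convergence of $G$, so we may assume that $G$ is smooth with bounded derivatives. By the Cole–Hopf transformation, $\mathcal C_\gamma G=\Phi(0,0)$, where

$$\partial_t\Phi+\tfrac12\operatorname{tr}\nabla^2\Phi+\tfrac12\gamma|\nabla\Phi|^2=0,\qquad\Phi(b,\cdot)=G .$$

By Itô's formula, the expectation in (7) equals $\Phi(0,0)-\frac12\mathbb E\int\gamma|Z_t-\nabla\Phi|^2dt$, with $\nabla\Phi$ evaluated along the controlled path. The feedback control $Z_t=\nabla\Phi$ is bounded and Lipschitz in space, so it is admissible and gives equality.

For (8), write the maximum defining $G$ as a supremum over random points $X\in T$. Then (7) becomes

$$\sup_{X,Z}\ \mathbb E\left[\langle B_b,X\rangle-\frac12\int_0^b\gamma(t)|X-Z_t|^2dt\right].$$

For a given $X$, the best control is $Z_t=\mathbb E_tX$. □

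We need two standard tools.

*Gaussian interpolation.* For a centered Gaussian family $H$ and summable weights $p_i\geq0$, call $\beta^{-1}\mathbb E\log\sum_ip_ie^{\beta H(i)}$ its free energy. The free energy does not decrease when covariances decrease and variances stay fixed. It changes by at most $\beta\epsilon$ when every entry of the covariance matrix changes by at most $\epsilon$.

*Ruelle cascades* (Panchenko, 2013, Theorem 2.9). For $0<m_1<\dots<m_r<\beta$ there are random probability weights $(\pi_\alpha)$ on the leaves $\alpha\in\mathbb N^r$ of a rooted tree with the following property. Attach to all vertices Gaussian vectors that are independent of each other and of $\pi$, with laws depending only on the depth. Let $Z_\alpha$ be their sum along the path to $\alpha$. Then, for Lipschitz $G$, the quantity $\beta^{-1}\mathbb E\log\sum_\alpha\pi_\alpha e^{\beta G(Z_\alpha)}$ is given by the recursion (6), with these vectors in place of $B_{t_0}$ and the Brownian increments.

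**Lemma 6.** *For every compact convex set $T\subset\mathbb R^d$ there is a $T$-valued functional $X$ with $A_t(X)\le d\,\chi(t)$ for all $t$ and $\mathbb E\max_TH_d\le\mathbb E\langle B_b,X\rangle$.*

*Proof.* We first show that for every $n$, every finite $T\subset\mathbb R^n$ and every $\gamma\in\Gamma$,

$$\mathbb E\max_TH_n\le W_\gamma(T)+n\Theta(\gamma).\tag{9}$$

Suppose first that $T$ lies on the sphere $|x|=R$. Take a cascade with $\beta>m_r$. For two leaves, let $l$ be the depth of their last common ancestor. Take independent tree-indexed Gaussian fields $Z_\alpha\in\mathbb R^n$ and $\zeta_\alpha,Y_\alpha\in\mathbb R$, independent of $H_n$, with covariances $t_lI_n$, $t_l$ and $n(\kappa(0)-\chi(t_l))$, respectively. They exist because these sequences are nonnegative and increasing in $l$. Compare

$$H_n(x)+R\zeta_\alpha\qquad\text{with}\qquad\langle Z_\alpha,x\rangle+Y_\alpha .$$

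Put $u=|x-x'|^2/(2n)$, so that $\langle x,x'\rangle=R^2-nu$. The covariance of the first field minus that of the second equals

$$n\big[\chi(t_l)-(\kappa(0)-\kappa(u)-t_lu)\big].$$

By (4) this is nonnegative. It vanishes on the diagonal, where $u=0$ and $t_l=b$. Hence, with weights $\pi_\alpha$ on the pairs $(x,\alpha)$, the first field has the smaller free energy. Evaluating both free energies by the cascade identity gives

$$\mathbb E\max_TH_n+\frac{\Lambda R^2}2\le\frac{\log|T|}\beta+W_\gamma(T)+\frac{\Lambda R^2}2+n\Theta(\gamma).$$

Letting $\beta\to\infty$ proves (9) on a sphere.

Now let $T$ be any finite set. Since $\kappa$ is convex, the covariances of $H_{kn}$ on $T^k$ are at most those of a sum of $k$ independent copies of $H_n$, one for each factor. The variances agree, so Slepian's inequality gives

$$k\,\mathbb E\max_TH_n\le\mathbb E\max_{T^k}H_{kn}.$$

Classify the points of $T^k$ by how often each element of $T$ occurs. There are at most $(k+1)^{|T|}$ classes, and each lies on a sphere. The maximum over a class is subgaussian with variance proxy $kn\kappa(0)$. Applying the spherical case to each class yields

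$$\mathbb E\max_{T^k}H_{kn}\le kW_\gamma(T)+kn\Theta(\gamma)+O(\sqrt{k\log k}).$$

Dividing by $k$ and letting $k\to\infty$ proves (9). By monotonicity of $W_\gamma$, it extends to compact sets.

Finally let $T\subset\mathbb R^d$ be compact and convex. By (8) and (9),

$$\mathbb E\max_TH_d\le\inf_{\gamma\in\Gamma}\sup_X\left[\mathbb E\langle B_b,X\rangle+\frac12\int_0^b\gamma(t)\big(d\cdot u_t-\Delta_t(X)\big)dt\right].$$

The $T$-valued functionals form a convex, weakly compact subset of $L^2$. The bracket is concave and weakly upper semicontinuous in $X$, and affine in $\gamma$. By the minimax theorem (Fan, 1953), we may replace $\inf_\gamma\sup_X$ by $\max_X\inf_\gamma$. Testing the generators $\mathbf 1_{(t,b]}$ shows that the inner infimum equals $\mathbb E\langle B_b,X\rangle$ if $A_t(X)\le d\,\chi(t)$ for all $t$, and $-\infty$ otherwise. □

The next lemma brings in the box. It turns a $d$-dimensional functional into a one-dimensional one.

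**Lemma 7.** *If all weights are positive and $\dim L=d$, then $\operatorname{val}(L)\le\sqrt d\;\mathcal V(a(L),\rho(L))$.*

*Proof.* Write $\rho=\rho(L)$ and take $X$ from Lemma 6 for $T=T_L$. All sums run over indices with $c_i>0$. Each $B^i=\langle v_i,B\rangle$ is a one-dimensional Brownian motion. On one-dimensional Wiener space define

$$F_i(\omega)=\mathbb E\big[\langle v_i,X\rangle\mid B^i=\omega\big],\qquad F(\omega)=\frac1d\sum_ic_i\,\frac{F_i(\omega)-F_i(-\omega)}2 .$$

The values of $F_i$ lie in an interval of length $2\sqrt{dw_i/c_i}$. Hence $|F|\le a(L)$.

For an odd square-integrable functional $G$, put $\mathcal RG=\sum_ic_iG(B^i)v_i$. The definition of $F$ gives

$$\mathbb E[FG]=\frac1d\,\mathbb E\langle X,\mathcal RG\rangle .\tag{10}$$

Taking $G(\omega)=\omega_b$ and using (3), we obtain $\mathbb E[B_bF]=\mathbb E\langle B_b,X\rangle/d\ge\operatorname{val}(L)/\sqrt d$.

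It remains to verify (5). The operator $\mathcal R$ preserves the chaos order and commutes with $\mathbb E_t$. For $G$ in the $k$-th chaos, Mehler's formula gives $\mathbb E[G(B^i)G(B^j)]=\langle v_i,v_j\rangle^k\|G\|_2^2$. Therefore

$$\|\mathcal RG\|_2^2=\|G\|_2^2\sum_{i,j}c_ic_j\langle v_i,v_j\rangle^{k+1}.$$

The sum equals $d$ for $k=1$ and is at most $d\rho$ for odd $k\ge3$. Since $F$ is odd, it has no even components.

Let $\Pi$ be the orthogonal projection $Y\mapsto Y^{\rm nl}-\mathbb E_tY^{\rm nl}$, on either Wiener space. Applying (10) to $G=\Pi F$ gives

$$\|\Pi F\|_2^2=\frac1d\,\mathbb E\langle\Pi X,\mathcal R\Pi F\rangle\le\sqrt{\rho/d}\;\|\Pi X\|_2\,\|\Pi F\|_2 .$$

Thus $\Delta_t(F^{\rm nl})\le\rho\,\Delta_t(X^{\rm nl})/d$. The same argument on the first chaos gives $\Delta_t(F^{\rm lin})\le\Delta_t(X^{\rm lin})/d$. Adding and integrating, we find

$$A_t(F^{\rm lin})+\rho^{-1}A_t(F^{\rm nl})\le A_t(X)/d\le\chi(t),$$

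which is (5). □

For the matching lower bound we use Theorem 1 of Panchenko (2005), which reads as follows in our normalization.

*The Parisi formula for general spins.* Let $\Sigma\subset\mathbb R$ be finite, let $\beta>0$, and let $\xi$ be a nonzero even entire function with nonnegative Taylor coefficients and $\xi(0)=0$. Let $\tilde H_n$ be the centered GP on $\Sigma^n$ with covariance $n\xi(\langle x,x'\rangle/n)$. For every $Q\in[\min_\Sigma x^2,\max_\Sigma x^2]$ there is a sequence $\epsilon_n\to0$ such that the shells $\Sigma_n=\{x\in\Sigma^n:\big||x|^2/n-Q\big|\le\epsilon_n\}$ satisfy

$$\lim_{n\to\infty}\frac1{\beta n}\mathbb E\log\sum_{x\in\Sigma_n}e^{\beta\tilde H_n(x)}=\inf\left[\tilde{\mathcal C}\,\tilde G^\lambda-\lambda Q-\frac12\sum_{l=1}^rm_l\int_{q_{l-1}}^{q_l}q\,\xi''(q)\,dq\right].\tag{11}$$

The infimum runs over $\lambda\in\mathbb R$, $r\ge0$, $0\le q_0<\dots<q_r=Q$ and $0<m_1<\dots<m_r\le\beta$. Here $\tilde{\mathcal C}$ is the recursion (6) with exponents $m_l$ and times $\tilde t_l=\xi'(q_l)$, and $\tilde G^\lambda(z)=\beta^{-1}\log\sum_{x\in\Sigma}e^{\beta(zx+\lambda x^2)}$.

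Two obstacles keep us from applying (11) directly. Our covariance is not an even function of the inner product, and the multiplier $\lambda$ need not take the value $-\Lambda/2$ that appears in $W_\gamma$. We remove the first by moving the box far from the origin, and the second by choosing $Q$.

**Lemma 8.** *If $\nu$ has bounded support, then $\liminf_{n\to\infty}M_n/\sqrt n\ge\mathcal V(1,1)$.*

*Proof.* Fix integers $\beta\ge1$ and $N\ge2$. Let $\Sigma$ be the grid of spacing $1/\beta$ in $[N-1,N+1]$, endpoints included, and let $Q\in[(N-1)^2,(N+1)^2]$. By stationarity,

$$\frac{M_n}{\sqrt n}\ge\frac1{\beta n}\mathbb E\log\sum_{x\in\Sigma_n}e^{\beta H_n(x)}-\frac{\log(2\beta+1)}\beta .$$

Since $\nu$ has bounded support, $\kappa$ is entire, and

$$\xi(q)=\kappa(Q-q)+\kappa(Q+q)-2\kappa(Q)=2\int e^{-sQ}(\cosh sq-1)\,\nu(ds)$$

is admissible in (11). For $x,x'\in\Sigma_n$ we have $q=\langle x,x'\rangle/n\ge0$, and $|x-x'|^2/(2n)$ is within $\epsilon_n$ of $Q-q$. The covariances of $H_n$ and $\tilde H_n$ on $\Sigma_n$ therefore differ by at most $n(2\kappa(Q)+o(1))$. Replacing $H_n$ by $\tilde H_n$ above costs at most $2\beta\kappa(Q)+o(1)$.

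Next we bound the bracket in (11) from below. Given its parameters, let $\gamma\in\Gamma$ have exponents $m_l$ and times $t_l=-\kappa'(Q-q_l)$. Then $\tilde t_l=t_l+\kappa'(Q+q_l)$, so

$$\tilde t_l-\tilde t_{l-1}\ge t_l-t_{l-1},\qquad0\le t_0-\tilde t_0\le|\kappa'(Q)|.$$

We have $\tilde G^\lambda\ge G^\lambda$, where $G^\lambda(z)=\max_{x\in\Sigma}(zx+\lambda x^2)$ is convex and $(N+1)$-Lipschitz. Each step of (6) is monotone and preserves these two properties. On convex functions, Jensen's inequality shows that a step is nondecreasing in the variance of its increment. Hence

$$\tilde{\mathcal C}\,\tilde G^\lambda\ge\mathcal C_\gamma G^\lambda-(N+1)|\kappa'(Q)|^{1/2}.$$

For the last term of (11), write $\xi''(q)=\kappa''(Q-q)+\kappa''(Q+q)$. In the first part substitute $t=-\kappa'(Q-q)$, so that $q=Q-u_t$. For the second part use $\int_0^\infty q\kappa''(Q+q)\,dq=\kappa(Q)$. This gives

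$$\frac12\sum_lm_l\int_{q_{l-1}}^{q_l}q\,\xi''(q)\,dq\le\frac{Q\Lambda}2-\Theta(\gamma)+\frac{\beta\kappa(Q)}2 .$$

Define a function that does not depend on $Q$ by

$$\phi(s)=\inf_{\gamma\in\Gamma,\ \gamma\le\beta}\left[\mathcal C_\gamma G^{\,s-\Lambda(\gamma)/2}+\Theta(\gamma)\right].$$

Collecting the estimates, with $s=\lambda+\Lambda/2$, we obtain

$$\liminf_{n\to\infty}\frac{M_n}{\sqrt n}\ge\inf_{s\in\mathbb R}[\phi(s)-Qs]-\frac{\log(2\beta+1)}\beta-\frac52\beta\kappa(Q)-(N+1)|\kappa'(Q)|^{1/2}.\tag{12}$$

By dominated convergence, $\kappa(Q)\to0$ and $Q\kappa'(Q)\to0$ as $Q\to\infty$. So for fixed $\beta$, the last two terms of (12) vanish as $N\to\infty$, uniformly over the admissible $Q$.

We now choose $Q$. The function $G^\lambda(z)$ is jointly convex in $(z,\lambda)$. By (7), $\mathcal C_\gamma G^\lambda$ is therefore a supremum of jointly convex functions of $(\gamma,\lambda)$, and it follows that $\phi$ is convex. By Lemma 5, the number $\phi(0)=\inf_{\gamma\le\beta}[W_\gamma(\Sigma)+\Theta(\gamma)]$ is finite. All difference quotients of $\phi$ lie in $[(N-1)^2,(N+1)^2]$, because those of $\lambda\mapsto G^\lambda(z)$ do. We may thus take $Q$ to be a subgradient of $\phi$ at $0$. The infimum in (12) then equals $\phi(0)$.

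Rounding the maximizer of $zx-\Lambda x^2/2$ over $[N-1,N+1]$ to the grid loses at most $\Lambda/(8\beta^2)\le b/(8\beta)$. By translation invariance,

$$W_\gamma(\Sigma)\ge W_\gamma([-1,1])-\frac b{8\beta}.$$

Let $F$ attain $\mathcal V(1,1)$. Since $\gamma$ is a nonnegative combination of functions $\mathbf 1_{(t,b]}$, constraint (5) gives $\frac12\int\gamma\,\Delta_t(F)\,dt\le\Theta(\gamma)$. Inserting $F$ into (8) yields $W_\gamma([-1,1])+\Theta(\gamma)\ge\mathcal V(1,1)$. Hence $\phi(0)\ge\mathcal V(1,1)-b/(8\beta)$. Let $N\to\infty$ and then $\beta\to\infty$ in (12). □

When $\nu$ has bounded support, as for the squared exponential kernel, Lemmas 7 and 8 prove the existence of the limit and part 1 of Theorem 2, with $\mathcal P=\mathcal V(1,1)$.

### 2.4. Generalization to Other Kernels and Random Embeddings

We use one more comparison. The function $\kappa(0)-\kappa(u)$ is concave and increasing and vanishes at zero. Therefore

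$$\kappa(0)-\kappa(\theta u)\ge\theta\,(\kappa(0)-\kappa(u))\qquad\text{for }\theta\in[0,1].\tag{13}$$

By the Sudakov–Fernique inequality, if every squared distance retains at least a fraction $\theta$ of its size, then the expected maximum retains at least a fraction $\sqrt\theta$.

*Proof of Theorem 2.* For large $k$, let $\kappa_k$ be the profile obtained by restricting $\nu$ to $(0,k]$, and let $\mathcal P_k$ be its constant. Put $\mathcal P=\sup_k\mathcal P_k$. On a finite subset of $L\cap\mathcal X$, the expected maximum under $\kappa$ is the limit of those under $\kappa_k$, so it is at most $\mathcal P\sqrt d$. Taking the supremum over finite subsets proves part 1. In particular, $M_n\le\mathcal P\sqrt n$.

The process with profile $\kappa$ is the process with profile $\kappa_k$ plus an independent centered process. Hence $\liminf M_n/\sqrt n\ge\mathcal P_k$ for every $k$, and the limit equals $\mathcal P$. It is positive because $\mathcal P\ge M_1>0$. It is finite by Dudley's entropy bound, because a grid covers $[-1,1]^n$ with $(C/\epsilon)^{n/\eta}$ balls of radius $\epsilon$ in the canonical metric of the process.

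For part 2, fix a small $\tau>0$. Pairwise independence gives $\mathbb E\mu_j=1$ and $\operatorname{Var}\mu_j\le d/d_{\rm eff}$. By Chebyshev's inequality, the number $n$ of buckets with $\mu_j\ge1-\tau$ satisfies

$$\mathbb En\ge d\left(1-\frac d{\tau^2d_{\rm eff}}\right).$$

Set the coordinates of $y$ in all other buckets to zero. By (2) and (13), with $\theta=(1-\tau)n/d$ and $M_0=0$, we get $\operatorname{val}(L_S)\ge\sqrt\theta\,M_n$. There is a constant $C_\tau$ such that $M_n\ge(\mathcal P-\tau)\sqrt n-C_\tau$ for all $n$. Thus

$$\mathbb E_h\operatorname{val}(L_S)\ge\sqrt{1-\tau}\,(\mathcal P-\tau)\,\frac{\mathbb En}{\sqrt d}-C_\tau .$$

Divide by $\sqrt d$, pass to the limit, and let $\tau\to0$. Part 1 gives the matching upper bound. □

**Lemma 9.** *For every differentiable kernel, $\mathcal P=\mathcal V(1,1)$.*

*Proof.* Lemma 7 gives $\mathcal P\le\mathcal V(1,1)$. Conversely, let $F$ attain $\mathcal V(1,1)$, and fix $\tau\in(0,b)$ and $\theta\in(0,1)$. The functional $\theta\,\mathbb E_\tau F$ has $A_t\le\theta^2\chi(t)$ for $t<\tau$ and $A_t=0$ for $t\ge\tau$.

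The truncated profiles satisfy $b_k\to b$ and $\chi_k\ge\chi-\nu((k,\infty))$. Since $\chi\ge\chi(\tau)>0$ on $[0,\tau]$, our functional is feasible for $\kappa_k$ when $k$ is large. Therefore $\mathcal P\ge\theta\,\mathbb E[B_\tau F]$. Let $\theta\to1$ and $\tau\to b$. □

The active subspace need not be aligned with the axes.

**Corollary 10.** *Let $f(x)=g(V^\top x)$, where $V\in\mathbb R^{D\times d_e}$ is a uniformly random matrix with orthonormal columns and $g$ is an independent centered GP with kernel $\kappa(|z-z'|^2/(2d_e))$. Let $d\to\infty$ and $d/d_e\to0$. Every $d$-dimensional affine subspace chosen independently of $V$ and $g$ has expected maximum at most $(1+o(1))\mathcal P\sqrt d$, and HeSBO attains $(1-o(1))\mathcal P\sqrt d$.*

*Proof.* Fix the subspace, let $U$ be an orthonormal basis of its direction space, and put

$$\epsilon=\Big\|\frac D{d_e}U^\top VV^\top U-I\Big\|_{\rm op}.$$

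For a unit vector $x$, the length $\sqrt{D/d_e}\,|V^\top x|$ deviates from one by more than $t$ with probability at most $2e^{-cd_et^2}$ (Vershynin, 2018, Lemma 5.3.2). A union bound over a $1/4$-net of size $9^d$ gives $\mathbb E\epsilon=O(\sqrt{d/d_e})$.

Given $V$, all squared distances on the subspace are within a factor $1\pm\epsilon$ of those of model (1) with equal weights. By (13), so is the expected maximum. Now apply Theorem 2 with $d_{\rm eff}=D\ge d_e$. □

## 3. Comparison with Other Embeddings

In this section the kernel is differentiable. We first show that any loss in $a$ or $\rho$ lowers the bound of Lemma 7.

**Lemma 11.**

1. *$\mathcal V(a,1)<\mathcal P$ for $a<1$.*
2. *$\mathcal V(1,\rho)<\mathcal P$ for $\rho<1$.*
3. *$\mathcal V(1,\rho)\to0$ as $\rho\to0$.*

*Proof.* For part 1, the feasible pairs $(a,F)$ form a convex set, so $\mathcal V(\cdot,1)$ is concave and nondecreasing on $(0,\infty)$. It is thus strictly increasing once we show that it is unbounded.

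Fix $\tau\in(0,b)$ and let $F=c\int_\epsilon^\tau s^{-1}dB_s$, where $\ell=\log(\tau/\epsilon)$ and $c^2\ell=\chi(\tau)/2$. Then $A_t(F)\le A_0(F)=\chi(\tau)/2$ for all $t$, and $A_t(F)=0$ for $t\ge\tau$. Truncating $F$ at a sufficiently high level therefore gives a feasible functional. Its objective value is close to $c\ell=\sqrt{\ell\chi(\tau)/2}$, which tends to infinity as $\epsilon\to0$.

For the other two parts, observe that for bounded $F$,

$$A_t(F^{\rm nl})=0\quad\text{implies}\quad A_t(F)=0 .\tag{14}$$

Indeed, for almost every $s>t$, the variable $F-\mathbb E_sF=F^{\rm lin}-\mathbb E_sF^{\rm lin}$ is then centered, Gaussian and bounded, so it is zero.

For part 2, suppose that $F$ is feasible for $(1,\rho)$ with $\rho<1$, and that $\mathbb E[B_bF]=\mathcal P$. By (5) and (14), $A_t(F)<\chi(t)$ for every $t<b$. Fix $\tau\in(0,b)$ and let

$$F_\theta=(1-\theta)F+\theta\operatorname{sign}B_\tau .$$

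For $t\ge\tau$ we have $A_t(F_\theta)\le A_t(F)$. On $[0,\tau]$ the slack $\chi(t)-A_t(F)$ is bounded away from zero. Hence $F_\theta$ is feasible for $(1,1)$ when $\theta>0$ is small, which by Lemma 9 forces $\mathbb E[B_b\operatorname{sign}B_\tau]\le\mathbb E[B_bF]$.

Letting $\tau\to b$ gives $\mathbb E[B_bF]\ge\mathbb E|B_b|$, so $F=\operatorname{sign}B_b$. But then $\Delta_s(F)=\frac2\pi\arccos(s/b)$, so $A_t(F)$ has order $(b-t)^{3/2}$ as $t\to b$. On the other hand, $b-s=\int_0^{u_s}\kappa''\ge u_s\kappa''(1)$ for $s$ near $b$, so $\chi(t)=O((b-t)^2)$. This contradicts (5).

For part 3, take maximizers along a sequence $\rho\to0$ and pass to a weak limit $F$ in $L^2$. By (5) and weak lower semicontinuity, $A_0(F^{\rm nl})=0$. By (14), $F=\mathbb E_sF$ for every $s>0$. Hence the limit of the values is $\mathbb E[B_bF]=\mathbb E[B_sF]\le\sqrt s$ for every $s>0$, so it is zero. □

**Uniqueness of Hashing.** It remains to round a subspace with $a$ and $\rho$ close to one to a hashing subspace.

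*Proof of Theorem 3.* Let $\tau=\varepsilon/23$. By Lemma 11 we can choose

$$0<\delta<\mathcal P-\max\{\mathcal V(1-\tau,1),\ \mathcal V(1,1-\tau^4)\}.$$

Lemma 7 then gives $a(L)\ge1-\tau$ and $\rho(L)\ge1-\tau^4$.

Write $r_{ij}=\langle v_i,v_j\rangle$ and call $c_j$ the mass of the index $j$. By (3), $\sum_jc_jr_{ij}^2=1$ for every $i$. The numbers $e_i=\sum_jc_jr_{ij}^2(1-r_{ij}^2)$ satisfy

$$\sum_ic_ie_i=d(1-\rho(L))\le\tau^4d .$$

Call $i$ *good* if $e_i\le\tau^2$. The good indices have total mass at least $(1-\tau^2)d$. For good $i$, the set $J_i=\{j:r_{ij}^2\ge1-\tau\}$ satisfies

$$\sum_{j\in J_i}c_jr_{ij}^2\ge1-e_i/\tau\ge1-\tau .\tag{15}$$

Choose a maximal set $I$ of good indices whose sets $J_i$ are pairwise disjoint. For every good $j$, the set $J_j$ meets $J_i$ for some $i\in I$. The sine of the angle between two lines is a metric, so $r_{ij}^2\ge1-4\tau$. For fixed $i$, such indices $j$ have total mass at most $1/(1-4\tau)$. Hence

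$$|I|\ge(1-4\tau)(1-\tau^2)d\ge(1-5\tau)d .$$

After discarding elements if necessary, we also have $|I|\le d$.

Use the elements of $I$ as buckets. Hash $J_i$ to bucket $i$ and all remaining coordinates to arbitrary buckets in $I$. Choose signs with $\sigma(j)r_{h(j),j}\ge0$. For $i\in I$ define

$$z_i=Uv_i,\qquad\tilde s_i=\big(\sigma(j)\sqrt{c_j}\,\mathbf 1_{h(j)=i}\big)_j,\qquad s_i=\big(\sigma(j)\sqrt{dw_j}\,\mathbf 1_{h(j)=i}\big)_j .$$

The $z_i$ are unit vectors in the range of $U$. By (15),

$$\sum_{i\in I}|\tilde s_i-z_i|^2=d+|I|-2\sum_jc_j|r_{h(j),j}|\le d+|I|-2(1-\tau)|I|\le7\tau d .$$

Also, $\sum_{i\in I}|s_i-\tilde s_i|^2=2d(1-a(L))\le2\tau d$. Together these give $\sum_{i\in I}|s_i-z_i|^2\le18\tau d$.

Add $d-|I|\le5\tau d$ empty buckets, each with $s_i=0$ and an arbitrary unit vector $z_i$ in the range of $U$. Over all $d$ buckets,

$$\sum_i|s_i-z_i|^2\le23\tau d=\varepsilon d .$$

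The $s_i$ are the columns of $\Omega S^\top$. They are orthogonal and have lengths $\sqrt{\mu_i}$, which gives the bound on the loads. For $s_i\ne0$, the squared cosine of its angle with the range of $U$ is at least $1-|s_i-z_i|^2$, and for $s_i=0$ this expression is zero. Summing over $i$ gives $\operatorname{tr}(P_LP_{L_S})\ge(1-\varepsilon)d$. □

**Gaussian Embeddings.** Dense random subspaces have small $\rho$.

**Corollary 12.** *Let the weights be equal, let $L$ be the range of a $D\times d$ standard Gaussian matrix, and let $d\to\infty$. If $\limsup d/D<1$, then $\limsup\mathbb E\operatorname{val}(L)/\sqrt d<\mathcal P$. If $d/D\to0$, then $\mathbb E\operatorname{val}(L)=o(\sqrt d)$.*

*Proof.* The matrix $P=UU^\top$ is a uniformly random projection of rank $d$, and

$$\rho(L)=\frac1d\sum_{i,j}\frac{P_{ij}^4}{P_{ii}P_{jj}} .$$

For the diagonal terms, $\mathbb EP_{11}^2=d(d+2)/(D(D+2))$. Given $P_{11}$, the vector $(P_{1j})_{j\ge2}$ is uniform on a sphere of squared radius $P_{11}(1-P_{11})$. By the inequality of arithmetic and geometric means and by symmetry,

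$$\mathbb E\frac{P_{12}^4}{P_{11}P_{22}}\le\mathbb E\frac{P_{12}^4}{P_{11}^2}\le\frac3{D^2-1}.$$

Thus $\mathbb E\rho(L)\le\frac{d+2}{D+2}+\frac3d$. For any $\theta\in(0,1)$, Lemma 7 and Markov's inequality give

$$\frac{\mathbb E\operatorname{val}(L)}{\sqrt d}\le\mathcal V(1,\theta)+\big(\mathcal P-\mathcal V(1,\theta)\big)\frac{\mathbb E\rho(L)}\theta .$$

Both claims now follow from Lemma 11. For the first, take $\theta>\limsup d/D$. For the second, let $\theta\to0$ after passing to the limit. □

**Coordinate Subspaces.** Optimizing $d$ coordinates and freezing the others fails for the opposite reason. With equal weights, such a subspace has $\rho(L)=1$ but $a(L)=\sqrt{d/D}$. Since $\mathcal V(a,1)\le a\sqrt{2b/\pi}$, its value is also $o(\sqrt d)$ when $d/D\to0$.

## 4. Conclusion

Hashing was introduced to BO because it embeds a small active subspace with low distortion and keeps every query inside the box. We have shown that it has a second justification when the active subspace is too large to embed. Under the GP prior, it asymptotically maximizes the best value available in the subspace, and for differentiable kernels it is essentially the only linear embedding that does.

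Our results compare the best points of different affine subspaces. They do not bound the number of evaluations needed to find those points, and they do not cover nonlinear maps such as clipped Gaussian embeddings. The upper bound holds in every dimension, but hashing is shown to match it only as $d\to\infty$. Whether $\operatorname{val}(L)\le M_d$ holds exactly for each fixed $d$ remains open.

## References

Aizenman, M., Sims, R., and Starr, S. L. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B*, 68:214403, 2003.

Alonso-Gutiérrez, D. and Brazitikos, S. Sections of convex bodies in John's and minimal surface area position. arXiv:2012.10166, 2020.

Alonso-Gutiérrez, D., Hernández Cifre, M. A., and Yepes Nicolás, J. Further inequalities for the (generalized) Wills functional. arXiv:1912.07993, 2019.

Auffinger, A. and Chen, W.-K. The Parisi formula has a unique minimizer. *Communications in Mathematical Physics*, 335, 2015.

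Ball, K. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

Cartis, C., Massart, E., and Otemissov, A. Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446, 2020.

Chen, H.-B., Guionnet, A., Ko, J., Lacroix-A-Chez-Toine, B., and Mourrat, J.-C. One-sided large deviations for the ground-state energy of spin glasses. arXiv:2603.06368, 2026.

Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

Fyodorov, Y. V. and Sommers, H.-J. Classical particle in a box with random potential: Exploiting rotational symmetry of replicated Hamiltonian. *Nuclear Physics B*, 764, 2007.

Guerra, F. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233, 2003.

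Guerra, F. and Toninelli, F. L. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230, 2002.

Hvarfner, C., Hellsten, E. O., and Nardi, L. Vanilla Bayesian optimization performs great in high dimensions. In *International Conference on Machine Learning*, 2024.

Jagannath, A. and Tobasco, I. A dynamic programming approach to the Parisi functional. *Proceedings of the American Mathematical Society*, 144, 2016.

Klimovsky, A. High-dimensional Gaussian fields with isotropic increments seen through spin glasses. *Electronic Communications in Probability*, 17, 2012. arXiv:1108.5300.

Lehec, J. Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. *Canadian Mathematical Bulletin*, 57, 2014.

Letham, B., Calandra, R., Rai, A., and Bakshy, E. Re-examining linear embeddings for high-dimensional Bayesian optimization. In *Advances in Neural Information Processing Systems*, 2020.

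Mourrat, J.-C. Un-inverting the Parisi formula. arXiv:2308.10715, 2023.

Munteanu, A., Nayebi, A., and Poloczek, M. A framework for Bayesian optimization in embedded subspaces. In *International Conference on Machine Learning*, 2019.

Panchenko, D. Free energy in the generalized Sherrington–Kirkpatrick mean field model. *Reviews in Mathematical Physics*, 17, 2005. arXiv:math/0405362.

Panchenko, D. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

Papenmeier, L., Nardi, L., and Poloczek, M. Increasing the scope as you learn: Adaptive Bayesian optimization in nested subspaces. In *Advances in Neural Information Processing Systems*, 2022.

Schechtman, G. and Schmuckenschläger, M. A concentration inequality for harmonic measures on the sphere. In *Geometric Aspects of Functional Analysis*, Operator Theory: Advances and Applications 77, 1995.

Schoenberg, I. J. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

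Talagrand, M. The Parisi formula. *Annals of Mathematics*, 163, 2006.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55, 2016.
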